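# THE TRADE-OFF BETWEEN BIAS AND VARIANCE FOR UNIFORMLY ASYMPTOTICALLY NORMAL ROBUST ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

A robust estimate supports inference when it is asymptotically normal uniformly over a contamination neighborhood on which its bias and variance remain small. We determine which bounds on bias and variance can be achieved in this way, among all estimates, for neighborhoods of fixed size and arbitrary asymmetric contamination. We consider a real parameter, possibly with nuisance parameters, in a nonatomic model whose densities are positive, continuous in the parameter and locally dominated. Given bounds can be met for all contamination fractions below $\epsilon_0$ (on each compact parameter set, with an arbitrarily small excess) if and only if, for all those fractions, an inequality holds for the Fisher–Rao lengths of finite chains of overlapping neighborhoods. For location-scale models with symmetric unimodal errors, convex requirements and less than 50% of contamination, the estimates can be taken equivariant, with 50% breakdown point. For a normal mean with unit scale, a variance bound between $1$ and $\pi/2$, and every sufficiently small contamination fraction, we find an exact formula for the least maximum bias. In that range the optimum cannot be approached by smooth monotone M-estimates, nor by any uniformly asymptotically normal estimate when the scale is unknown.

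*Key words:* contamination neighborhoods, maximum bias, uniform asymptotics, Fisher–Rao distance, robust estimation.
*MSC:* 62F35.

## 1 Introduction

When the distribution of the data is only known to lie near a parametric model, a normal approximation is of little use unless it is accurate for all the nearby distributions at once. If it is, the behavior of the estimate is summarized by two functions on the neighborhood, its asymptotic bias and its asymptotic variance. One would then like to know how large the neighborhood can be, and how small these two functions can be kept on it.

The first question has been studied for particular estimates. Davies (1998) constructed locally uniformly linearizable location and scale functionals. Salibian-Barrera and Zamar (2004) proved uniform asymptotic normality over neighborhoods of computable size for location M-estimates with an S-scale, and Omelka and Salibian-Barrera (2010) treated regression. Using a generalized S-scale, Berrendero and Zamar (2006) reached 25% of contamination with a 50% breakdown point, or 38% with a 38% breakdown point. All of these are sufficient conditions.

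The second question goes back to Huber (1964), who minimized the maximum bias with no regard to the variance, and the maximum variance under symmetric contamination. Collins (1976) allowed asymmetry in the tails. Hampel (1974) balanced bias against variance for infinitesimal contamination, and the theory for shrinking neighborhoods is presented in Rieder (1994). For full neighborhoods of fixed size, Martin and Zamar (1993) minimized the maximum bias under an efficiency constraint at the model, and Fraiman, Yohai and Zamar (2001) minimized the worst case of monotone functions of bias and variance. Both papers optimize within the class of M-estimates. Bounds valid for all estimates are known for the bias alone (He and Simpson, 1993). To our knowledge, the joint limits on bias and variance over a fixed neighborhood have not been determined, even for a normal mean.

In this article we answer the two questions together, for a real parameter. Theorem 1 characterizes the bounds on bias and variance that uniformly asymptotically normal estimates can approach, and gives the supremum of the neighborhood sizes for which they can. The idea is that a contaminated distribution belongs to several neighborhoods. One can therefore change the true parameter without changing the distribution, then move inside the new neighborhood, and repeat. The bias bound forces the estimate to keep up with the parameter, while the variance bound limits its speed. We show that such chains of moves are the only obstruction. We then obtain equivariant estimates in the location-scale model, and solve the chain problem exactly for a normal mean under small but fixed contamination.

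Several of our tools are classical. The lower bound iterates the two-point Hellinger argument of Le Cam (1973); see also Donoho and Liu (1991). The construction adapts the Lipschitz extension formula of McShane (1934), and equivariance comes from an averaging argument of Hunt–Stein type (Bondar and Milnes, 1981). Jaffe, Yang, García Trillos and Sen (2026) use a related geometry to balance the variance of unbiased estimates against a different notion of sensitivity.

Section 2 contains the definitions and Section 3 the general theorem. The location-scale model is considered in Section 4 and the normal mean in Section 5. Section 6 gives some conclusions. All the proofs are in the appendix.

## 2 Definitions and technical preliminaries

Let $\{P_\theta:\theta\in\Theta\}$ be a family of distributions on a measurable space, indexed by a metric space $\Theta$. The observations are i.i.d. with a distribution that belongs, for some $\theta$, to

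$$\mathcal F(\epsilon,\theta)=\{(1-\epsilon)P_\theta+\epsilon H:\ H \text{ arbitrary}\}=\{F:\ F\ge(1-\epsilon)P_\theta\},\qquad 0<\epsilon<1 .$$

For $K\subset\Theta$, put $\mathcal F(\epsilon,K)=\bigcup_{\theta\in K}\mathcal F(\epsilon,\theta)$. We estimate a continuous real function $\tau(\theta)$, and measure errors in a continuous unit $w(\theta)>0$. In the location-scale model, $\theta=(\mu,\sigma)$, $\tau=\mu$ and $w=\sigma$.

An *estimate* is any sequence of statistics $T_n$. It is *uniformly asymptotically normal* (u.a.n.) over a family $\mathcal F$ if there are numbers $T(F)$ and $v(F)>0$ such that

$$\lim_{n\to\infty}\sup_{F\in\mathcal F}\sup_{x\in\mathbb R}\left|P_F\left\{\frac{\sqrt n\,(T_n-T(F))}{\sqrt{v(F)}}\le x\right\}-\Phi(x)\right|=0. \tag{1}$$

Here $\Phi$ is the standard normal distribution function. We write $\varphi$ for its density and $\hat F_n$ for the empirical distribution.

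A *profile* $(b,s)$ consists of a number $b\ge0$ and a positive continuous function $s$ on $[-b,b]$, which we extend to $\mathbb R$ by its values at the endpoints. An estimate *meets the profile within $\delta$* on $\mathcal F(\epsilon,K)$ if it is u.a.n. over this family and, for all $\theta\in K$ and $F\in\mathcal F(\epsilon,\theta)$,

$$|\beta|\le b+\delta\quad\text{and}\quad \frac{\sqrt{v(F)}}{w(\theta)}\le s(\beta)+\delta,\qquad\text{where }\beta=\frac{T(F)-\tau(\theta)}{w(\theta)}. \tag{2}$$

The profile is *attainable at $\epsilon$* if such an estimate exists for every compact $K$ and every $\delta>0$.

A constant $s$ imposes separate bounds on the maximum bias and the maximum variance. Other choices express joint criteria. For example, with $w=1$, the bound $\beta^2+v/n_0\le c$ on the approximate mean squared error at sample size $n_0$ corresponds to $b=\sqrt c$ and $s(\beta)=\{n_0(c-\beta^2)\}^{1/2}$. A function that vanishes somewhere, as this one does, is covered by considering $s+\gamma$ for all $\gamma>0$.

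Finally, the *affinity* and the *Fisher–Rao distance* of two distributions are

$$\rho(F,F')=\int\sqrt{dF\,dF'},\qquad d(F,F')=2\arccos\rho(F,F').$$

Thus $d$ is twice the angle between the square roots of the densities. Markov kernels do not increase it, and the speed of a smooth path is the square root of its Fisher information.

## 3 Uniform asymptotic normality and chains of neighborhoods

An *$\epsilon$-chain* is a finite sequence $\theta_0,F_1,\theta_1,\dots,F_m,\theta_m$, with $m\ge1$, such that

$$F_i\in\mathcal F(\epsilon,\theta_{i-1})\cap\mathcal F(\epsilon,\theta_i),\qquad i=1,\dots,m .$$

Given a profile, define the increasing bijections

$$u_\theta(t)=\int_0^{(t-\tau(\theta))/w(\theta)}\frac{dy}{s(y)},$$

and attach to each chain the numbers $t_1,\dots,t_m$ determined by

$$t_1=\tau(\theta_0)+b\,w(\theta_0),\qquad u_{\theta_i}(t_{i+1})=u_{\theta_i}(t_i)+d(F_i,F_{i+1}). \tag{3}$$

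They describe an estimate that starts as high as the bias bound permits and increases as fast as the variance bound permits. The *chain condition* is

$$\mathrm C(\epsilon):\qquad t_m\ge\tau(\theta_m)-b\,w(\theta_m)\quad\text{for every $\epsilon$-chain.}$$

We make the following assumptions on the model.

**A1.** *Each $P_\theta$ has a strictly positive density $f_\theta$ with respect to a $\sigma$-finite measure $\nu$. The map $\theta\mapsto f_\theta(x)$ is continuous for all $x$, and $\int\sup_{\theta\in K}f_\theta\,d\nu<\infty$ for every compact $K$.*

**A2.** *The measure $\nu$ has no atoms.*

No differentiability is required. Assumption **A2** is used only to keep $v(F)$ away from zero.

**Theorem 1.** *Let $(b,s)$ be a profile.*

*(a) If it is attainable at $\epsilon$, then $\mathrm C(\epsilon)$ holds.*

*(b) Assume **A1** and **A2**. If $\mathrm C(\epsilon')$ holds for some $\epsilon'>\epsilon$, then the profile is attainable at $\epsilon$. The estimates can be taken of the form $T(\hat F_n)$, where $T$ is a smooth function of the probabilities of finitely many sets, and (1) remains true with $v(\hat F_n)$ in place of $v(F)$.*

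*Hence, under **A1** and **A2**, the profile is attainable at every $\epsilon<\epsilon_0$ if and only if $\mathrm C(\epsilon)$ holds for every $\epsilon<\epsilon_0$.*

When $s$ is constant, $\mathrm C(\epsilon)$ says that $b$ is at least

$$b(\epsilon,s)=\sup_{\epsilon\text{-chains}}\ \frac{\tau(\theta_m)-\tau(\theta_0)-s\sum_{i=1}^{m-1}w(\theta_i)\,d(F_i,F_{i+1})}{w(\theta_0)+w(\theta_m)}. \tag{4}$$

The least attainable bias bound therefore lies between $b(\epsilon,s)$ and $b(\epsilon+,s)$. By monotonicity, it equals (4) for all but countably many $\epsilon$. The same reasoning applies to the minimax mean squared error.

Chains with $m=1$ give the familiar two-point bound on the bias. Longer chains measure the additional bias caused by the constraint on the variance.

## 4 Equivariant estimates in the location-scale model

Let $P_{(\mu,\sigma)}$ be the law of $\mu+\sigma Z$, with $Z\sim F_0$. The estimates of Theorem 1 depend on a compact parameter set. In this model that dependence can be removed. We assume:

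**A3.** *$F_0$ has a continuous, even, unimodal and strictly positive density $f_0$.*

This condition implies **A1** and **A2**.

**Theorem 2.** *Assume **A3**. Let $\epsilon<1/2$, let $s$ be concave on $[-b,b]$, and suppose that $\mathrm C(\epsilon')$ holds for some $\epsilon'>\epsilon$. For every $\delta>0$ there is a translation and scale equivariant functional $T$, with 50% breakdown point, such that $T(\hat F_n)$ meets the profile within $\delta$ on the whole of $\mathcal F(\epsilon,\Theta)$. Moreover, (1) holds with $v(\hat F_n)$ in place of $v(F)$. The same statement holds in the model with known scale, with translation equivariance only.*

Concavity holds for constant $s$, for the mean squared error, and for criteria of the form $|\beta|+c\sqrt v$. For these criteria, equivariance and a 50% breakdown point cost nothing.

As an illustration, let $B(\epsilon)=F_0^{-1}\{1/(2(1-\epsilon))\}$ be the maximum bias of the median. Chains with $m=1$ show that no smaller bias bound is attainable. The median itself has a nonnormal limit at some distributions in the neighborhood, but its worst-case bias and variance can be matched.

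**Corollary 1.** *Under **A3**, for every $\epsilon<1/2$, the conclusion of Theorem 2 holds for $b=B(\epsilon)$ and the constant $s=1/\{2(1-\epsilon)f_0(B(\epsilon))\}$.*

In particular, there is no intrinsic trade-off in this model between the breakdown point and the size of the neighborhood.

## 5 The exact trade-off for a normal mean

Let $P_\theta=N(\theta,1)$, $\tau(\theta)=\theta$ and $w=1$. Fix a constant $s$ with $1<s^2<\pi/2$; the endpoints are the variances of the mean and of the median at the model. Write $\eta=1-\epsilon$, and let $Z$ be standard normal.

For $0\le p\le\epsilon$ we look for clipping points $l=l(p)<0<r=r(p)$. Put

$$\psi_p(y)=\min\{r,\max\{l,y\}\},\qquad a(p)=\eta\{\Phi(r)-\Phi(l)\},\qquad \Gamma(p)=\frac{r-l}{a(p)} .$$

The clipping points are required to solve

$$\begin{aligned}\eta\,\mathrm E\psi_p(Z)+p\,r+(\epsilon-p)\,l&=0,\\ \eta\,\mathrm E\psi_p^2(Z)+p\,r^2+(\epsilon-p)\,l^2&=s^2a(p)^2 .\end{aligned} \tag{5}$$

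Thus $\psi_p/a(p)$ is an influence function of Huber type, with mean zero and variance $s^2$, when a mass $p$ of outliers lies far to the right and a mass $\epsilon-p$ far to the left. Its oscillation is $\Gamma(p)$. For $\epsilon=0$ the solution is $r=-l=k$, where $k$ is the tuning constant that gives Huber's estimate variance $s^2$ at the normal model.

Lemma 3 in the appendix shows that, for some $\epsilon_1=\epsilon_1(s)\in(0,1/2]$, this solution extends smoothly to $0\le p\le\epsilon<\epsilon_1$, with $l(\epsilon-p)=-r(p)$ and with the following properties:

**A4.** $s^2a(p)<1$.

**A5.** $l'(p)\le\Gamma(p)$ *and* $r'(p)\le\Gamma(p)$*; moreover,* $l(p)+r(p)<0$ *for* $p>\epsilon/2$.

**A6.** $\int_0^{r(p)}(r(p)-y)(y-B(\epsilon))\varphi(y)\,dy\ge0$.

Any $\epsilon_1$ with these properties may be used below.

**Theorem 3.** *Let $1<s^2<\pi/2$ and $0<\epsilon<\epsilon_1(s)$. In the model $N(\theta,1)$, the profile $(b,s)$ is attainable at $\epsilon$ if and only if*

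$$b\ \ge\ b^*(\epsilon,s)=\frac12\int_0^\epsilon\Gamma(p)\,dp. \tag{6}$$

*In that case the estimates can be taken translation equivariant, with 50% breakdown point.*

Formula (6) is exact for fixed $\epsilon$. As $\epsilon\to0$, the ratio $b^*/\epsilon$ tends to $k/(2\Phi(k)-1)$, which is Hampel's optimal gross-error sensitivity. For positive $\epsilon$, one solves a problem of Hampel's type for every division of the outliers between the two tails, and integrates.

**Theorem 4.** *Let $s$ and $\epsilon$ be as in Theorem 3, and write $b^*=b^*(\epsilon,s)$. There is $\delta>0$ with the following properties.*

*(a) In the model $N(\theta,1)$, no location M-estimate whose score function is bounded and nondecreasing, takes both signs, and has a bounded continuous derivative meets $(b^*,s)$ within $\delta$ on $\mathcal F(\epsilon,\mathbb R)$.*

*(b) In the model $N(\mu,\sigma^2)$ with unknown scale, $(b^*+\delta,s)$ is not attainable at $\epsilon$.*

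Under asymmetric contamination the auxiliary scale enters the variance of a location M-estimate, as the formulas of Berrendero and Zamar (2006) show. By part (b), in the range considered, no method can remove the cost of not knowing the scale. This contrasts with the problem of bias alone, which the median solves without using the scale.

## 6 Conclusions

For a real parameter, the bias and variance that u.a.n. estimates can achieve over contamination neighborhoods are governed by the chain condition. In the location-scale model of Section 4, for convex requirements, the optimum can be approached by equivariant estimates with 50% breakdown point that can be studentized uniformly. For a normal mean and small contamination the optimum is (6), and it is strictly better than what smooth monotone M-estimates achieve.

The constructions prove existence and are not proposed as algorithms. The sample size needed for the normal approximation may grow as $\delta$ decreases. We have not computed $\epsilon_1(s)$, nor evaluated (4) beyond it or when the scale is unknown. In those cases every chain still gives a lower bound valid for all u.a.n. estimates.

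## Appendix: proofs

The letter $C$ denotes finite constants that may change from line to line.

**Lemma 1.** *Let $F_t$, $0\le t\le L$, satisfy $d(F_t,F_{t'})\le|t-t'|$. If an estimate is u.a.n. over $\{F_t\}$ and $v(F_t)\le c^2$ for all $t$, where $c>0$, then $|T(F_L)-T(F_0)|\le cL$.*

**Proof of Lemma 1:** We claim that, uniformly over pairs $F,F'$ on the path with $d(F,F')\le n^{-1/2}$,

$$\sqrt n\,|T(F')-T(F)|\le c+o(1). \tag{7}$$

Otherwise there is a sequence of pairs along which $\sqrt n(T(F')-T(F))\to m\in[-\infty,\infty]$ with $|m|>c$, while $v(F)\to v_1$ and $v(F')\to v_2$. The laws of $\sqrt n(T_n-T(F))$ under $F$ and $F'$ converge weakly on $[-\infty,\infty]$ to $N(0,v_1)$ and $N(m,v_2)$, where point masses are allowed. The affinity of these limits is at most $\exp\{-m^2/(8c^2)\}<e^{-1/8}$.

Before passing to the limit, the affinity is at least $\rho(F,F')^n\ge\cos^n(1/(2\sqrt n))$, which tends to $e^{-1/8}$. The affinity is weakly upper semicontinuous, because $\rho(P,Q)$ is the infimum of $\frac12(\int g\,dP+\int g^{-1}dQ)$ over positive continuous $g$. This contradiction proves (7).

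Now divide the path into $\lceil L\sqrt n\rceil$ pieces, add the bounds (7), and let $n\to\infty$. □

For a probability vector $z$ and a vector $y$, let $\mathrm{sd}_z(y)$ be the standard deviation of a variable that takes the value $y_j$ with probability $z_j$. Gradients on the simplex are defined up to a constant vector, which does not affect $\mathrm{sd}_z$.

**Lemma 2.** *Assume **A1** and $\mathrm C(\epsilon')$, and let $\epsilon<\epsilon'$. For every compact $K$ and $\delta>0$ there are a measurable partition $A_1,\dots,A_J$, with $\nu(A_j)>0$, and a $C^\infty$ function $h$ on the closed simplex, with the following property. If $\theta\in K$ and $z_j\ge(1-\epsilon)P_\theta(A_j)$ for all $j$, then $\beta=(h(z)-\tau(\theta))/w(\theta)$ satisfies*

$$|\beta|\le b+\delta,\qquad \mathrm{sd}_z(\nabla h(z))\le w(\theta)\{s(\beta)+\delta\}. \tag{8}$$

**Proof of Lemma 2:** *Extension.* For $F\in\mathcal F(\epsilon',\Theta)$, let $U(F)$ be the infimum of $t_m$ over all $\epsilon'$-chains with $F_m=F$. For $F,F'\in\mathcal F(\epsilon',\theta)$ we have

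$$|U(F)-\tau(\theta)|\le b\,w(\theta),\qquad |u_\theta(U(F'))-u_\theta(U(F))|\le d(F,F'). \tag{9}$$

Indeed, the chain $\theta,F,\theta$ gives $U(F)\le\tau(\theta)+bw(\theta)$. In any chain with $F_m=F$ we may replace $\theta_m$ by $\theta$ without changing $t_m$, and then $\mathrm C(\epsilon')$ gives $t_m\ge\tau(\theta)-bw(\theta)$. Appending $F',\theta$ to this chain gives $u_\theta(U(F'))\le u_\theta(t_m)+d(F,F')$. Taking infima, and exchanging $F$ and $F'$, proves (9).

*Discretization.* Fix $\epsilon''\in(\epsilon,\epsilon')$ and $\gamma>0$, and let $e=\sup_{\theta\in K}f_\theta$. The map $x\mapsto f_\cdot(x)/e(x)$ is measurable into the separable space of continuous functions on $K$. Hence there is a countable partition of the sample space on whose cells every $f_\theta/e$, $\theta\in K$, oscillates by at most $\gamma$. Merge all but finitely many cells into a single cell $A_*$ with $\int_{A_*}e\,d\nu\le\gamma$, and attach the null cells to any other. This gives $A_1,\dots,A_J$.

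Let $Q_j$ be the probability proportional to $e\mathbf 1_{A_j}\nu$, and let $R=(\gamma+\mathbf 1_{A_*})e\,\nu$. Then

$$P_\theta\le\sum_jP_\theta(A_j)Q_j+R\qquad(\theta\in K).$$

Choose $\gamma$ so small that the mass $|R|$ satisfies $(1-\epsilon'')/(1+|R|)\ge1-\epsilon'$. The Markov kernel

$$\Lambda z=\frac{\sum_jz_jQ_j+R}{1+|R|}$$

maps $O_\theta=\{z:\ z_j>(1-\epsilon'')P_\theta(A_j)\text{ for all }j\}$ into $\mathcal F(\epsilon',\theta)$. On the hyperplane $\sum z_j=1$, define $h_0(z)=U(\Lambda z)$ if $z\in\bigcup_{\theta\in K}O_\theta$, and $h_0(z)=0$ otherwise. By (9), $u_\theta\circ h_0$ is 1-Lipschitz for $d$ on $O_\theta$.

*Smoothing.* The numbers $P_\theta(A_j)$, $\theta\in K$, are bounded away from zero. So $h_0$ is Lipschitz on $O_\theta$ for the Euclidean distance, uniformly in $\theta\in K$. If $\sum y_j=0$, then

$$d(z,z+ty)=|t|\Big(\sum_j y_j^2/z_j\Big)^{1/2}+o(t),$$

and the dual of this norm is $\mathrm{sd}_z$. Therefore $h_0$ satisfies (8), with $\delta=0$, almost everywhere on $O_\theta$.

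Let $h$ be the convolution of $h_0$ with a smooth probability density supported in a ball of radius $\kappa$. For small $\kappa$, not depending on $\theta$, the ball around any $z$ as in the statement lies in $O_\theta$. For $z'$ in this ball, $h_0(z')=h(z)+O(\kappa)$ and $\mathrm{sd}_z\le(1+O(\kappa))\,\mathrm{sd}_{z'}$. Since $\nabla h(z)$ is an average of the vectors $\nabla h_0(z')$ and $s$ is uniformly continuous, (8) holds when $\kappa$ is small enough. □

**Proof of Theorem 1:** (a) Let $F,F'\in\mathcal F(\epsilon,\theta)$ be distinct, with densities $f,f'$ with respect to $F+F'$, and put $\alpha=d(F,F')/2$. The path with densities

$$\left\{\frac{\sin((1-t)\alpha)\sqrt f+\sin(t\alpha)\sqrt{f'}}{\sin\alpha}\right\}^2,\qquad0\le t\le1,$$

has length $d(F,F')$. The two coefficients add up to at least one, so these densities are at least $\min(f,f')$. Hence the path stays in $\mathcal F(\epsilon,\theta)$.

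Suppose that an estimate meets the profile within $\delta$ on this neighborhood. By Lemma 1, its standardized bias $\beta$ is a Lipschitz function of arc length along the path. Applying the lemma to short subarcs gives $|\beta'|\le s(\beta)+\delta$ almost everywhere. If $u_\theta^\delta$ is defined with $s+\delta$ in place of $s$, it follows that

$$|u^\delta_\theta(T(F'))-u^\delta_\theta(T(F))|\le d(F,F').$$

Given a chain, take $K=\{\theta_0,\dots,\theta_m\}$, and define $t_i^\delta$ by (3) with $b+\delta$ and $u^\delta_\theta$. By induction, $T(F_i)\le t_i^\delta$. Thus $t_m^\delta\ge\tau(\theta_m)-(b+\delta)w(\theta_m)$, and we let $\delta\to0$.

(b) Take the partition and the function $h$ of Lemma 2, with $\delta/2$ in place of $\delta$. By **A2** there is $A_0\subset A_1$ such that both $A_0$ and $A_1\setminus A_0$ have positive measure. For $\gamma>0$, put

$$T(F)=h(F(A_1),\dots,F(A_J))+\gamma F(A_0).$$

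Its influence function is $\sum_j\partial_jh\,\mathbf 1_{A_j}+\gamma\mathbf 1_{A_0}$, centered under $F$. Let $v(F)$ be its variance. For small $\gamma$, (8) implies (2).

The influence function is uniformly bounded. Its values on $A_0$ and $A_1\setminus A_0$ differ by $\gamma$, and the probabilities of these sets are bounded below on $\mathcal F(\epsilon,K)$. Hence $\inf v(F)>0$.

By Taylor's theorem, $T(\hat F_n)-T(F)$ is the sample mean of the influence function plus a remainder whose expected absolute value is at most $C/n$, uniformly in $F$. The Berry–Esseen theorem now gives (1). Finally, $v$ is a Lipschitz function of finitely many probabilities, so $v(\hat F_n)/v(F)\to1$ in probability, uniformly in $F$. □

**Proof of Theorem 2:** Identify $g=(\mu,\sigma)$ with the map $x\mapsto\mu+\sigma x$. Let $dg=d\mu\,d\sigma/\sigma^2$ be the left Haar measure, and put $\mathcal F_0=\mathcal F(\epsilon,(0,1))$. Let $S(F)=(\mathrm{med}\,F,\mathrm{MAD}\,F)$, where MAD is the median absolute deviation and midpoints are used in case of nonuniqueness. Let $\mathcal S$ be the class of $C^\infty$ functions with values in $[0,1]$ and compactly supported derivative.

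*Weights.* Since $\epsilon<1/2$, we can choose $M,\kappa>0$ and $\alpha_0,\dots,\alpha_I\in\mathcal S$ such that:

- $\alpha_0$ vanishes outside $[-M,M]$, and $(1-\epsilon)\int\alpha_0\,dF_0>1/2$;
- $(1-\epsilon)\int\alpha_i\,dF_0+\epsilon<1/2$ for $i\ge1$;
- for each $|x|\le M$, some $\alpha_i$ with $i\ge1$ equals one on $[x-\kappa,x+\kappa]$.

With $\chi(t)=e^{-1/t}\mathbf 1_{\{t>0\}}$, define

$$\omega(F)=\chi\Big(\int\alpha_0\,dF-\tfrac12\Big)\prod_{i\ge1}\chi\Big(\tfrac12-\int\alpha_i\,dF\Big),\qquad W_F(g)=\frac{\omega(g^{-1}F)}{\int\omega(\tilde g^{-1}F)\,d\tilde g}.$$

If $\omega(F)>0$, then $S(F)\in D_0=[-M,M]\times[\kappa,2M]$. Hence $W_F$ vanishes outside $S(F)D_0^{-1}$, and for $F\in\mathcal F_0$ this set lies in a fixed compact set $D$. The denominator of $W_F$ is bounded below on $\mathcal F_0$, because $\omega(g^{-1}F)$ is bounded below for $g$ near the identity.

Consequently, for $F\in\mathcal F_0$, the influence function $\dot W_F(g;x)$ of $W_F(g)$ vanishes for $g\notin D$ and satisfies

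$$\int\dot W_F(g;x)\,dg=0,\qquad\int|\dot W_F(g;x)|\,dg\le C_1, \tag{10}$$

where $C_1$ does not depend on $x$ or $F$.

*Averaging.* Let $E=\{(\mu,\sigma):1\le\sigma\le e^N,\ |\mu|\le N\sigma\}$. In the coordinates $(\mu/\sigma,\log\sigma)$, Haar measure is Lebesgue measure and $E$ is a rectangle. Left multiplication by $g\in D$ moves its points by a bounded amount. So, given $\gamma\in(0,1)$, we can choose $N$ such that $|gE\,\triangle\,g'E|\le\gamma|E|$ for all $g,g'\in D$.

Apply Lemma 2 with $K=(DE)^{-1}$, with a fraction $\tilde\epsilon\in(\epsilon,\epsilon')$, and with $\gamma$ in place of $\delta$. Choose $\xi_1,\dots,\xi_J\in\mathcal S$, with sum one, so close to the indicators of the $A_j$ in $L^1(e\,dx)$ that

$$(1-\epsilon)\int\xi_j\,dP_\theta\ge(1-\tilde\epsilon)P_\theta(A_j)\qquad(\theta\in K).$$

They are obtained by assigning the complement of a large interval to $A_1$ and smoothing the indicators. Put $T_0(F)=h(z)$, where $z_j=\int\xi_j\,dF$. By Jensen's inequality, the standard deviation of $\sum y_j\xi_j$ under $F$ is at most $\mathrm{sd}_z(y)$.

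Define $T_g(F)=g\,T_0(g^{-1}F)$. For $F\in\mathcal F_0$ and $g\in DE$ we have $g^{-1}F\in\mathcal F(\epsilon,g^{-1})$ and $g^{-1}\in K$. Writing IF for the influence function, (8) gives

$$|T_g(F)|\le b+\gamma,\qquad \mathrm{sd}_F(\mathrm{IF}_{T_g})\le s(T_g(F))+\gamma. \tag{11}$$

Now let

$$T(F)=\int W_F(g)\,\bar T_g(F)\,dg,\qquad\bar T_g(F)=\frac1{|E|}\int_{gE}T_{\tilde g}(F)\,d\tilde g,$$

and let $T(F)=\mathrm{med}\,F$ when the denominator of $W_F$ is zero. The functional $T$ is equivariant by the left invariance of $dg$. Since $T_0$ is bounded and only elements of $S(F)D_0^{-1}E$ contribute, $|T(F)-\mathrm{med}\,F|\le C\,\mathrm{MAD}\,F$ for every $F$. Thus the breakdown point is 50%.

*The profile.* By equivariance it suffices to consider $F\in\mathcal F_0$. By (11), $|T(F)|\le b+\gamma$. The influence function of $T$ is

$$\mathrm{IF}(x,F)=\int W_F(g)\,\mathrm{IF}_{\bar T_g}(x,F)\,dg+\int\dot W_F(g;x)\,\bar T_g(F)\,dg.$$

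The oscillation of $\bar T_g(F)$ over $g\in D$ is at most $\gamma(b+1)$. By (10), the second term is therefore at most $C_1\gamma(b+1)$ in absolute value. By (11), the standard deviation of the first term is at most $\gamma$ plus the average of the numbers $s(T_{\tilde g}(F))$. Truncate these arguments to $[-b,b]$, which changes them by at most $\gamma$ and leaves the values of $s$ unchanged. Jensen's inequality then bounds the average by $s(T(F))+o(1)$, uniformly as $\gamma\to0$. Since $C_1$ was fixed before $\gamma$, (2) holds for small $\gamma$, with $v(F)=\int\mathrm{IF}^2\,dF$.

*Normality.* On a small neighborhood of $\mathcal F_0$ in the Kolmogorov distance, $S(F)$ stays in a compact set and the denominator of $W_F$ is bounded below. There $T$ is a ratio of integrals, over fixed compact sets, of smooth functions of finitely many quantities $\int\alpha(g^{-1}x)\,dF(x)$, with $\alpha\in\mathcal S$. Each such quantity is Lipschitz in $F$, with constant $\int|\alpha'|$. Therefore, uniformly for $F\in\mathcal F_0$ and $F'$ near $F$,

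$$T(F')-T(F)=\int\mathrm{IF}(x,F)\,dF'(x)+O(\|F'-F\|_\infty^2),\qquad v(F')-v(F)=O(\|F'-F\|_\infty).$$

Moreover, $\mathrm{IF}(\cdot,F)$ and its first two derivatives are uniformly bounded, and its first derivative vanishes outside a fixed interval.

Differentiating the identity of translation equivariance gives $\int\mathrm{IF}'(x,F)\,dF(x)=1$. So $\mathrm{IF}'\ge1/2$ on some interval of fixed length inside a fixed bounded set. As $f_0$ is positive and continuous, $v(F)\ge(1-\epsilon)\mathrm{Var}_{F_0}\mathrm{IF}(X,F)$ is bounded away from zero. The Dvoretzky–Kiefer–Wolfowitz inequality and the Berry–Esseen theorem give (1) and its studentized form over $\mathcal F_0$. Equivariance extends them to $\mathcal F(\epsilon,\Theta)$.

When the scale is known, use the translation group and $E=[-N,N]$. The proof is the same, and $|T(F)-\mathrm{med}\,F|\le C$. □

**Proof of Corollary 1:** Let $\epsilon<\epsilon'<1/2$. Two distributions $F,F'\in\mathcal F(\epsilon',(0,1))$ have unique medians $m,m'$, which lie in $[-B(\epsilon'),B(\epsilon')]$. If $m<m'$, then

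$$(1-\epsilon')f_0(B(\epsilon'))(m'-m)\le F((-\infty,m'))-F'((-\infty,m'))\le\sqrt{1-\rho^2(F,F')}\le d(F,F')/2 .$$

By equivariance, the median satisfies (9) for the stated profile with $\epsilon'$ in place of $\epsilon$. Induction along a chain gives $\mathrm{med}\,F_i\le t_i$, and hence $\mathrm C(\epsilon')$. Apply Theorem 2 with $\epsilon'$ close to $\epsilon$. □

For the normal model, put $L(x)=\mathrm E(Z-x)_+$. Since $\mathrm E\psi_p(Z)=L(-l)-L(r)$, the first equation in (5) allows us to define

$$q(p)=\eta L(r)-pr=\eta L(-l)+(\epsilon-p)l. \tag{12}$$

Integration by parts gives $a=\eta\mathrm E Z\psi_p(Z)=\eta\{\mathrm E\psi_p^2(Z)+rL(r)-lL(-l)\}$. Subtracting the second equation in (5) and dividing by $a$, we get

$$1-s^2a(p)=q(p)\Gamma(p). \tag{13}$$

**Lemma 3.** *If $1<s^2<\pi/2$, there is $\epsilon_1>0$ such that (5) has a solution that is smooth on $0\le p\le\epsilon<\epsilon_1$ and satisfies $l(\epsilon-p)=-r(p)$ and **A4**–**A6**.*

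**Proof of Lemma 3:** The variance of Huber's estimate at the model is continuous in $k$, with limits $\pi/2$ and $1$. So there is a solution $r=-l=k$ at $p=\epsilon=0$, where $q=L(k)>0$.

At this point the gradients in $(l,r)$ of the two equations (left side minus right side) are $\Phi(-k)(1,1)$ and $\kappa(1,-1)$. By (12) and (13),

$$\kappa=2s^2a\varphi(k)-2k\Phi(-k)=2q\{1-2k\varphi(k)/a\}>0 .$$

The implicit function theorem gives a smooth local solution, and its uniqueness gives the symmetry. Differentiating in $p$ yields $l'=r'=-k/\Phi(-k)<0$ at the origin. Since $l+r=0$ at $p=\epsilon/2$, **A5** holds for small $\epsilon$. Conditions **A4** and **A6** hold strictly at $\epsilon=0$, by (13) and $B(0)=0$, and so they persist. □

**Proof of Theorem 3:** *Lower bound.* By **A4** and (13), $q>0$. Let $p(t)$ solve $p'=-q(p)$ with $p(0)=\epsilon$, and let $\Delta$ be the time at which it reaches zero. Put $x_-(t)=t+l(p(t))$ and $x_+(t)=t+r(p(t))$. By **A5** and (13), their derivatives are at least $1-q\Gamma=s^2a>0$. For $0\le t\le\Delta$, define

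$$g_t(x)=\eta\varphi(x-t)\exp\left\{\int_t^\Delta(x-x_+(u))_+\,du+\int_0^t(x_-(u)-x)_+\,du\right\}. \tag{14}$$

Then $g_t(x)\ge\eta\varphi(x-t)$, with equality on $[x_-(t),x_+(t)]$, and

$$\partial_t\log g_t(x)=\psi_{p(t)}(x-t).$$

Let $m_+(t)$ and $m_-(t)$ be the integrals of $g_t-\eta\varphi(\cdot-t)$ to the right and to the left of that interval. Differentiation gives

$$m_+'=rm_+-\eta L(r),\quad m_+(\Delta)=0;\qquad m_-'=lm_-+\eta L(-l),\quad m_-(0)=0 .$$

By (12), $p(t)$ and $\epsilon-p(t)$ solve the same linear equations, so $m_+=p$ and $m_-=\epsilon-p$. Hence $g_t$ is the density of a distribution $G_t\in\mathcal F(\epsilon,t)$. By (5), the Fisher information of this path is $s^2a^2$, so its length is $\int_0^\Delta sa\,dt$. By (13),

$$\Delta-\int_0^\Delta s^2a\,dt=\int_0^\Delta q\Gamma\,dt=2b^*. \tag{15}$$

If an estimate meets $(b,s)$ within $\delta$ on $\mathcal F(\epsilon,[0,\Delta])$, Lemma 1 gives

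$$\Delta-2(b+\delta)\le T(G_\Delta)-T(G_0)\le(s+\delta)\int_0^\Delta sa\,dt.$$

Letting $\delta\to0$ and using (15), we obtain $b\ge b^*$.

*Upper bound.* We prove $\mathrm C(\epsilon)$ for the profile $(b^*(\epsilon,s),s)$, for every $\epsilon<\epsilon_1$. This suffices: one applies Theorem 2 with $\epsilon'$ slightly larger than $\epsilon$ and uses the continuity of $b^*$.

Say that $F$ *straddles* $t$ if $F\in\mathcal F(\epsilon,\theta)\cap\mathcal F(\epsilon,\theta')$ for some $\theta\le t\le\theta'$. In that case $dF(x)\ge\eta\bar f(x-t)\,dx$, where

$$\bar f(y)=\max\{\varphi(y+t-\theta),\varphi(y+t-\theta')\}.$$

Integrating gives $\theta'-\theta\le2B$, where $B=B(\epsilon)$. We claim that

$$\int_l^rc\,\bar f\ \ge\ \int_l^rc\,\varphi\qquad\text{for every concave }c\ge0\text{ on }[l,r]=[l(p),r(p)]. \tag{16}$$

With $h=\theta'-t\in[0,2B]$, we have $\bar f(y)-\varphi(y)\ge\varphi(y)(e^{hy-h^2/2}-1)\ge h\varphi(y)(y-B)$. The ratio $c(y)/(r-y)$ is nondecreasing, and **A6** forces $B<r$. Therefore

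$$\int_0^rc(y)(y-B)\varphi(y)\,dy\ge\frac{c(B)}{r-B}\int_0^r(r-y)(y-B)\varphi(y)\,dy\ge0 .$$

The interval $[l,0]$ is treated in the same way, using $-l(p)=r(\epsilon-p)$. This proves (16).

Put $\beta(p)=\int_{\epsilon/2}^p\Gamma$. By symmetry, $\beta(\epsilon)=b^*$. Let $R_p=(\psi_p-l)/(r-l)$, a ramp from $0$ to $1$. By the first equation in (5),

$$M(t,p,F):=\frac1{a(p)}\int\psi_p(x-t)\,dF=\Gamma(p)\left\{\int R_p(x-t)\,dF-\eta\int R_p\varphi-p\right\}. \tag{17}$$

We need two inequalities for $M$, valid for small $\delta>0$.

(i) *If $F$ straddles $t$ and $0\le\beta(p)-\beta(\tilde p)\le\delta$, then*

$$\frac{M(t+\delta,\tilde p,F)}{\Gamma(\tilde p)}\le\frac{M(t,p,F)+\beta(p)-\beta(\tilde p)-\delta}{\Gamma(p)}+C\delta^2. \tag{18}$$

By **A5**, the two corners of $R_{\tilde p}(\cdot-\delta)$ lie to the right of the corresponding corners of $R_p$, at distances $\delta_l,\delta_r\in[0,C\delta]$. Hence $c_\delta=R_p-R_{\tilde p}(\cdot-\delta)$ is nonnegative. It differs by $O(\delta^2)$ in $L^1(dy)$ from

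$$\mathbf 1_{[l,r]}\,\frac{(1-R_p)\delta_l+R_p\delta_r}{r-l},$$

which is affine and nonnegative on $[l,r]$. By (16),

$$\int c_\delta(x-t)\,dF\ \ge\ \eta\int c_\delta\bar f\ \ge\ \eta\int c_\delta\varphi-C\delta^2\ \ge\ \eta\int(R_p-R_{\tilde p})\varphi+\frac\delta{\Gamma(p)}-C\delta^2 .$$

Now (18) follows from (17) and $p-\tilde p=\{\beta(p)-\beta(\tilde p)\}/\Gamma(p)+O(\delta^2)$.

(ii) *If $p\ge\epsilon/2$, and each of $F$ and $F'$ straddles a point within $\delta$ of $t$, then*

$$M(t,p,F')\le\max\{M(t,p,F),0\}+(s+C\delta)\,d(F,F'). \tag{19}$$

*When $p=\epsilon/2$, the maximum may be replaced by $M(t,p,F)$.*

Let $c=(r-\psi_p)(\psi_p-l)$. This function is Lipschitz, concave on $[l,r]$ and zero elsewhere, and $\psi_p^2=(r+l)\psi_p-rl-c$. From (5) we get $s^2a^2=-rl-\eta\int c\varphi$. By (16), every mixture $H$ of $F$ and $F'$ therefore satisfies

$$\int\psi_p^2(x-t)\,dH\le(r+l)\,a\,M(t,p,H)+s^2a^2+C\delta.$$

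Since $r+l\le0$, the right side is at most $(s+C\delta)^2a^2$ when $M(t,p,H)\ge0$. For $p=\epsilon/2$ this is true regardless of the sign.

If $F$ and $F'$ both satisfy this bound, then, with $\psi=\psi_p(\cdot-t)$, the Cauchy–Schwarz inequality gives

$$\left|\int\psi\,(f'-f)\right|\le\|\sqrt{f'}-\sqrt f\|_2\left(\|\psi\sqrt f\|_2+\|\psi\sqrt{f'}\|_2\right)\le(s+C\delta)\,a\,d(F,F').$$

If $M(t,p,F)<0<M(t,p,F')$, replace $F$ by the mixture at which $M=0$. By the concavity of the affinity, this does not increase the distance to $F'$. If $M(t,p,F')\le0$, (19) is trivial. This proves (ii).

Suppose now that some chain violates $\mathrm C(\epsilon)$. After a translation, $\theta_0=0$. Writing $\ell=\sum_id(F_i,F_{i+1})$, there are $s'>s$ and $\kappa>0$ with

$$\theta_m=2b^*+s'\ell+\kappa .$$

Take $N$ large, $\delta=\theta_m/N$ and $x_j=j\delta$. Let $H_0=F_1$ and $H_N=F_m$. For $0<j<N$, let $H_j=F_i$, where $i$ is the first index with $\theta_i\ge x_j$. Then $H_j$ straddles $x_j$ for every $j$. The selected indices are nondecreasing, so $\ell_j=\sum_{i<j}d(H_i,H_{i+1})$ satisfies $\ell_N\le\ell$. Define $y_j$ and $p_j\in[\epsilon/2,\epsilon]$ by

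$$y_j=b^*+s'\ell_j-x_j,\qquad\beta(p_j)=\max\{0,\min_{i\le j}y_i\}.$$

Note that $y_{j+1}\ge y_j-\delta$ and $0\le\beta(p_j)-\beta(p_{j+1})\le\delta$. We show by induction that

$$M(x_j,p_j,H_j)\le y_j-\beta(p_j)+e_j, \tag{20}$$

where $e_0=\delta$ and $e_{j+1}=(1+C\delta)e_j+C\delta^2$. In particular, $\max_je_j=O(\delta)$.

For $j=0$ we have $p_0=\epsilon$ and $H_0\in\mathcal F(\epsilon,0)$, so (17) gives $M\le0$. Assume (20) for $j$, and put $z=y_j-\delta-\beta(p_{j+1})$. By (18),

$$M(x_{j+1},p_{j+1},H_j)\le\frac{\Gamma(p_{j+1})}{\Gamma(p_j)}(z+e_j)+C\delta^2 .$$

The ratio equals one unless $p_{j+1}<p_j$. In that case it is $1+O(\delta)$, and $y_{j+1}\le\beta(p_{j+1})\le y_j$, so $|z|\le\delta$. In both cases the right side is at most $z+e_{j+1}$. If $p_{j+1}>\epsilon/2$, then $\beta(p_{j+1})\le y_j$, and so $z+e_{j+1}\ge0$. Thus (ii), with $s+C\delta\le s'$, gives

$$M(x_{j+1},p_{j+1},H_{j+1})\le z+e_{j+1}+s'd(H_j,H_{j+1}),$$

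which is (20) for $j+1$.

Let $j$ be the first index with $y_j\le0$; it exists because $y_N<0$. Then $y_j>-\delta$ and $p_j=\epsilon/2$. Hence $M_*=M(x_j,\epsilon/2,H_j)\le y_j+O(\delta)$.

Apply (20) also to the sequence $H_N,\dots,H_0$, reflected by $x\mapsto\theta_m-x$. At position $N-j$, the quantity that plays the role of $y$ is

$$\tilde y=2b^*+s'\ell_N-\theta_m-y_j\le-\kappa-y_j,$$

which is negative for $\delta<\kappa$. The corresponding value of $p$ is again $\epsilon/2$. Since $\psi_{\epsilon/2}$ is odd, we obtain $-M_*\le\tilde y+O(\delta)$. Adding the two inequalities gives $0\le-\kappa+O(\delta)$, a contradiction for large $N$. □

**Proof of Theorem 4:** We use the path (14). Norms and inner products are those of $L^2(G_t)$, and $\psi=\psi_{p(t)}(\cdot-t)$, so that $\|\psi\|=sa$.

(a) Suppose that such M-estimates meet $(b^*,s)$ within $\delta$ for a sequence $\delta\to0$. Let $\chi_t$ be the influence function of one of them at $G_t$. It is a positive multiple of the score function translated by $T(G_t)$, and $\|\chi_t\|\le s+\delta$. Implicit differentiation gives $dT(G_t)/dt=\langle\chi_t,\psi\rangle$. By (15) and the bias bound,

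$$\int_0^\Delta\langle\chi_t,\psi\rangle\,dt\ge\int_0^\Delta s^2a\,dt-2\delta .$$

It follows that

$$\int_0^\Delta a\,\|\chi_t-\psi/a\|^2\,dt=\int_0^\Delta\left\{a\|\chi_t\|^2-2\langle\chi_t,\psi\rangle+s^2a\right\}dt=O(\delta).$$

Along a subsequence, for almost every $t$, $\chi_t\to\psi/a$ locally in $L^2(dx)$. Choose two such times with $p(t)>\epsilon/2>p(t')$. The function $\chi_{t'}$ is a positive multiple of a translate of $\chi_t$, and the translation is bounded. In the limit, $\psi_{p(t')}$ is a positive multiple of a translate of $\psi_{p(t)}$. Hence $-l/r$ takes the same value at $p(t)$ and at $p(t')$. But, by **A5** and symmetry, it exceeds one at the first point and is less than one at the second.

(b) Put $\zeta(t)=p(t)(\epsilon-p(t))$ and $\sigma_t=1+\lambda\zeta(t)$, with $\lambda\ge0$. Let $\tilde G_t$ be the law of $t+\sigma_t(X-t)$, where $X\sim G_t$. It belongs to $\mathcal F(\epsilon,(t,\sigma_t))$, and $\sigma_0=\sigma_\Delta=1$. Define

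$$S_1=-\frac{\partial_xg_t}{g_t},\qquad S_2=-\frac{\partial_x\{(x-t)g_t\}}{g_t}.$$

By (14), their norms are bounded in $t$. Integration by parts gives $\langle\psi,S_1\rangle=a$ and $\langle\psi,S_2\rangle=\eta\{\varphi(l)-\varphi(r)\}$.

The score of the path $\tilde G_t$, multiplied by $\sigma_t$ and expressed as a function of $X$, is $\psi+\lambda\{\zeta(\psi-S_1)+\zeta'S_2\}$. Suppose that $(b,s)$ is attainable at $\epsilon$ with unknown scale. Applying Lemma 1 to short subarcs and adding, we get

$$\Delta-2b\le J(\lambda):=s\int_0^\Delta\big\|\psi+\lambda\{\zeta(\psi-S_1)+\zeta'S_2\}\big\|\,dt .$$

By (15), $J(0)=\Delta-2b^*$. Moreover,

$$J'(0)=\int_0^\Delta\left[-\zeta\,(1-s^2a)+\zeta'\,\frac{\eta\{\varphi(l)-\varphi(r)\}}a\right]dt .$$

The first term is negative on $(0,\Delta)$ by **A4**. While $p>\epsilon/2$ we have $\zeta'>0$ and, by **A5**, $\varphi(l)<\varphi(r)$. Both signs are reversed when $p<\epsilon/2$. Thus $J'(0)<0$. For a fixed small $\lambda>0$, every attainable $b$ therefore satisfies $b\ge\{\Delta-J(\lambda)\}/2>b^*$. □

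## References

Berrendero, J.R. and Zamar, R.H. (2006). A note on the uniform asymptotic normality of location M-estimates. *Metrika*, **63**, 55–69.

Bondar, J.V. and Milnes, P. (1981). Amenability: a survey for statistical applications of Hunt–Stein and related conditions on groups. *Z. Wahrsch. Verw. Gebiete*, **57**, 103–128.

Collins, J.R. (1976). Robust estimation of a location parameter in the presence of asymmetry. *Ann. Statist.*, **4**, 68–85.

Davies, P.L. (1998). On locally uniformly linearizable high breakdown location and scale functionals. *Ann. Statist.*, **26**, 1103–1125.

Donoho, D.L. and Liu, R.C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.*, **19**, 633–667.

Fraiman, R., Yohai, V.J. and Zamar, R.H. (2001). Optimal robust M-estimates of location. *Ann. Statist.*, **29**, 194–223.

Hampel, F.R. (1974). The influence curve and its role in robust estimation. *J. Amer. Statist. Assoc.*, **69**, 383–393.

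He, X. and Simpson, D.G. (1993). Lower bounds for contamination bias: globally minimax versus locally linear estimation. *Ann. Statist.*, **21**, 314–337.

Huber, P.J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.*, **35**, 73–101.

Jaffe, A.Q., Yang, C., García Trillos, N. and Sen, B. (2026). Optimal tradeoffs between variance and sensitivity, via Hellinger–Kantorovich geometry. arXiv:2610.35858.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, **1**, 38–53.

Martin, R.D. and Zamar, R.H. (1993). Efficiency-constrained bias-robust estimation of location. *Ann. Statist.*, **21**, 338–354.

McShane, E.J. (1934). Extension of range of functions. *Bull. Amer. Math. Soc.*, **40**, 837–842.

Omelka, M. and Salibian-Barrera, M. (2010). Uniform asymptotics for S- and MM-regression estimators. *Ann. Inst. Statist. Math.*, **62**, 897–927.

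Rieder, H. (1994). *Robust Asymptotic Statistics.* Springer, New York.

Salibian-Barrera, M. and Zamar, R.H. (2004). Uniform asymptotics for robust location estimates when the scale is unknown. *Ann. Statist.*, **32**, 1434–1447.
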